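\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cost}{cost}
\newcommand{\dtw}{\mathrm{dtw}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Approximating Means under Dynamic Time Warping\\ beyond the Weak Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ point sequences of length at most $m$ over a metric space, the $p$-mean problem asks for a sequence that minimizes the sum of the $p$th powers of its $p$-Dynamic Time Warping distances to them. Previous approximation algorithms either take time exponential in the length $\ell$ of the mean, or lose a factor of at least $m$ through the weak triangle inequality. We avoid both with deterministic algorithms that run in time polynomial in $n$, $m$ and $\ell$, for every metric and every fixed $p\ge1$.

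For the length-restricted problem, we compute a mean of length $O(\ell^3)$ whose cost is within a factor $O(\ell^3)$ of the best mean of length at most $\ell$. For $p=1$, both bounds improve to $O(\ell^2\log\ell)$. Unless $\mathrm P=\mathrm{NP}$, such a guarantee requires a longer mean, and a factor $\ell^{1-\eps}$ is impossible at any length. For the unrestricted problem, we obtain the factor $O(m^{1-1/(3p+2)})$ for any number of sequences. This is $O(m^{7/8})$ for the classical mean, $p=2$. For $p=1$ we improve it to $O(m^{2/3}\log m)$.
\end{abstract}

\section{Introduction}

Dynamic Time Warping (DTW) compares two sequences after stretching them along the time axis. It originates in speech recognition~\cite{SC78} and has become a standard distance for time series. A warping pairs the vertices of two sequences monotonically, so that each vertex has at least one partner. The $p$-DTW distance is the smallest $p$-norm of the distances between partners that a warping can achieve. It is not a metric. For sequences of complexity $m$, that is, with $m$ vertices, the triangle inequality holds only up to a factor $m^{1/p}$~\cite{L09}.

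We consider the problem of averaging $n$ such sequences. A \emph{$p$-mean} minimizes the sum of the $p$th powers of its $p$-DTW distances to the input. In the \emph{unrestricted} problem the mean may have any complexity. The best input sequence is an $O(m)$-approximation, and this factor is exactly the loss in the triangle inequality. Buchin, Driemel, van Greevenbroek, Psarros and Rohde~\cite{BDGPR} studied the \emph{restricted} problem, in which the mean has complexity at most $\ell$. They obtain constant factors, but in time exponential in $\ell$. This raises two questions. Can an algorithm that is polynomial in $\ell$ have a guarantee independent of $m$? And can the factor $m$ be beaten when the mean is as long as the input sequences?

We answer both positively, the first with a mean of complexity polynomial in $\ell$. Our starting point is an asymmetry between two kinds of error. A vertex that is missing from the mean may be paid for $m$ times by a single input sequence. A superfluous vertex is paid for only once per sequence. It therefore suffices to build a sequence that stays close to an optimal mean and contains its important vertices in the right order, with few others. We never have to find out which vertices are the important ones.

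\subsection{Related Work}

In practice, means are computed by heuristics such as DTW Barycenter Averaging~\cite{PKG11}, which have no approximation guarantee. The exact algorithm of Brill et al.~\cite{BFF19} takes time exponential in $n$, and Froese and Hansknecht~\cite{FH19} give mathematical programming formulations. Binary means of binary sequences can be found in polynomial time~\cite{BFF19,SFN20}. In general, the exact problem is NP-hard, and W[1]-hard in the parameter $n$~\cite{BFN20,BDS20}. Hardness of approximation was left open in~\cite{BDS20,BDGPR}.

The closest work to ours is~\cite{BDGPR}. For constant $\ell$ and $\eps$, it gives a randomized $(2^p+\eps)$-approximation of the restricted $p$-mean in time $O(nm^{\ell+1})$. It also shows that simplifying a random input sequence approximates the sum of $p$-DTW distances within a factor $O((m\ell)^{1/p})$. Conradi, Kolbe, Psarros and Rohde~\cite{CKPR24} obtain comparable factors for clustering in polynomial time. Under the discrete Fr\'echet distance, which satisfies the triangle inequality, much stronger guarantees are known~\cite{BDS20,DHPSY26}. We are not aware of a published polynomial-time algorithm for the $p$-mean problem with a factor $o(m)$ when $n$ and $\ell$ are part of the input.

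Several of our tools are borrowed. Greedy simplification is standard for curves~\cite{DHW12} and was used for DTW by Kuszmaul~\cite{K19}. Repeating an alphabet is the folklore way to build a common supersequence. We round a linear program by an $\eps$-net as in~\cite{ERS05}, and we discard outliers by a local-ratio argument~\cite{BE85}. Extending an alignment as far as possible before repairing it is familiar from edit distance algorithms~\cite{LV88}.

\subsection{Overview of Results}

The table lists our algorithms. All are deterministic, work over any metric, and run in time polynomial in $n$, $m$ and $\ell$. We write $\OPT_\ell$ and $\OPT$ for the restricted and the unrestricted optimum.

\begin{center}
\begin{tabular}{llll}
\hline
$p$ & Cost & Complexity of the output & \\ \hline
any & $O(\ell^3)\cdot\OPT_\ell$ & $O(\ell^3)$ & Theorem~\ref{thm:res}\\
$1$ & $O(\ell^2\log\ell)\cdot\OPT_\ell$ & $O(\ell^2\log\ell)$ & Theorem~\ref{thm:resone}\\
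any & $O(m^{1-1/(3p+2)})\cdot\OPT$ & $O(m)$ & Theorem~\ref{thm:unres}\\
$1$ & $O(m^{2/3}\log m)\cdot\OPT$ & $O(m)$ & Theorem~\ref{thm:unresone}\\ \hline
\end{tabular}
\end{center}

In Section~\ref{sec:res} we treat the restricted problem. We simplify one input sequence and expand it into a sequence that contains a rounded copy of every nearby mean. For $p=1$ we then select a short subsequence by linear programming. This step rests on the observation that a cheap warping nearly preserves arc length, so that all sequences share an approximate time axis.

In Section~\ref{sec:unres} we treat the unrestricted problem. A good input sequence is already close to all but a few vertices of the optimal mean. We identify the missing vertices that matter by counting, and we use arc length to narrow down where they belong.

In Section~\ref{sec:hard} we show that the form of these guarantees is forced, already on the real line, unless $\mathrm P=\mathrm{NP}$. No polynomial-time algorithm achieves cost $\ell^{1-\eps}\OPT_\ell$ or $m^{1/2-\eps}\OPT$. None with output complexity $O(\ell)$ achieves cost $m^{1-\eps}\OPT_\ell$. The exponents in our upper and lower bounds do not match. In Section~\ref{sec:clu} we apply the first algorithm to clustering with a fixed number of centers.

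\subsection{Preliminaries}

Let $(X,\rho)$ be a metric space, let $B(y,r)$ be the closed ball of radius $r$ around $y$, and let $[n]=\{1,\dots,n\}$. A point sequence $\sigma$ is a nonempty tuple of points, called its vertices, and $|\sigma|$ is its complexity. The set of sequences of complexity at most $m$ is $X^{\le m}$. Concatenation is denoted by $\oplus$, and $\sigma^r$ is the concatenation of $r$ copies of $\sigma$.

\begin{definition}
A \emph{chain} between $\sigma$ and $\tau$ is a subset of $[|\sigma|]\times[|\tau|]$ that is totally ordered by the componentwise order. The two indices of a pair $(e,t)$ are \emph{partners}, and the \emph{distance} of the pair is $\rho(\sigma_e,\tau_t)$. A \emph{warping} is a chain in which every index of both sequences occurs. Its \emph{width} is the largest distance of a pair. For $p\in[1,\infty)$,
\[
\dtw_p(\sigma,\tau)=\min_{W\text{ warping}}\Big(\sum_{(e,t)\in W}\rho(\sigma_e,\tau_t)^p\Big)^{1/p}.
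\]
\end{definition}

This agrees with the usual definition by steps $(0,1)$, $(1,0)$ and $(1,1)$. A warping has fewer than $|\sigma|+|\tau|$ pairs, and the partners of any index form an interval.

\begin{definition}
For a list $T=(\tau_1,\dots,\tau_n)$ of sequences from $X^{\le m}$, let $\cost(T,c)=\sum_i\dtw_p(c,\tau_i)^p$. The infimum of $\cost(T,c)$ over $c\in X^{\le\ell}$ is $\OPT_\ell$, and the infimum over all sequences is $\OPT$.
\end{definition}

We assume $m,\ell\ge2$. The exponent $p$ is fixed, and hidden constants depend only on $p$. Distances are rational numbers supplied by an oracle, and we count $p$th powers and roots as elementary operations.

Each analysis compares the output with a fixed sequence $c$, which the algorithm does not know. We write $d_i=\dtw_p(c,\tau_i)$ and fix an optimal warping $W_i$ between $c$ and $\tau_i$. Its width is $b_i\le d_i$. The $t$th vertex of $\tau_i$ is $\tau_{i,t}$, and $a_i(t)$ is the smallest partner of $t$ in $W_i$. The subscript $*$ refers to a distinguished input sequence.

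We use one known algorithm, local search for $k$-median with $p$th powers of distances.

\begin{theorem}[\cite{GT08}]\label{thm:kmed}
Given a finite multiset $P\subseteq X$ and an integer $\ell$, one can compute in deterministic polynomial time a set $Y\subseteq P$ of at most $\ell$ points such that $\sum_{v\in P}\rho(v,Y)^p=O\big(\sum_{v\in P}\rho(v,Y')^p\big)$ for every $Y'\subseteq X$ with $|Y'|\le\ell$.
\end{theorem}

The result is proved in~\cite{GT08} for $Y'\subseteq P$. Moving each point of $Y'$ to its nearest point of $P$ loses at most a further factor $2^p$.

\section{Polynomial-Time Approximation of the Restricted Mean Problem}\label{sec:res}

We first collect the tools that replace the triangle inequality and then give two algorithms. Missing proofs are in Appendix~\ref{app:res}.

\subsection{Composition, Arc Length and Simplifications}

The first lemma composes two warpings and lets us choose which vertex of $\sigma$ stands in for each vertex of $c$. Apart from this role, each vertex of $\sigma$ is paid for at most once.

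\begin{lemma}\label{lem:comp}
Let $V$ be a warping between $\sigma$ and $c$, and let $e_a$ be a partner of $a$ in $V$ for each $a\in[|c|]$. Then there is a warping between $\sigma$ and $\tau_i$ that consists of the \emph{primary} pairs $(e_{a_i(t)},t)$, $t\in[|\tau_i|]$, and at most one \emph{secondary} pair for each index of $\sigma$. The two indices of every pair have a common partner in $c$ with respect to $V$ and $W_i$.
\end{lemma}

The \emph{time} of the $t$th vertex of $\tau$ is the arc length $L_\tau(t)=\sum_{u<t}\rho(\tau_u,\tau_{u+1})$. We abbreviate $L_{\tau_i}$ to $L_i$. The distance between two vertices of one sequence is at most the difference of their times.

\begin{lemma}\label{lem:arc}
If the distances in a warping between $\sigma$ and $\tau$ sum to $S$, then $|L_\sigma(e)-L_\tau(t)|\le2S$ for each of its pairs $(e,t)$. In particular, a sequence whose distances to one point sum to $S$ has arc length at most $2S$.
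\end{lemma}

\begin{definition}
Let $r\ge0$. Scan $\tau$ and start a new \emph{block} whenever the current vertex is at distance more than $r$ from the first vertex of the current block. The first vertices of the blocks form the \emph{$r$-simplification} of $\tau$. The \emph{$r$-resampling} is defined in the same way, with the difference of times in place of the distance.
\end{definition}

Let $x$ be one of these two sequences and let $W$ be a warping between $c$ and $\tau$. Replacing each index of $\tau$ by its block gives the \emph{induced} warping between $x$ and $c$. Its width exceeds that of $W$ by at most $r$. As $r$ varies, only $O(m^2)$ different sequences $x$ arise.

\begin{lemma}\label{lem:simp}
Suppose that a warping between $c$ and $\tau$ has width $b$ and distances summing to $S$. Then the $2b$-simplification and the $2S$-resampling of $\tau$ have complexity at most $|c|$.
\end{lemma}

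\subsection{Approximation of the Restricted $p$-Mean}

The algorithm determines the vertices of the mean and their order separately. Clustering the input vertices gives a small alphabet $Y$. A simplified input sequence $x$ gives the rough course of the mean. Near each vertex of $x$ we then provide for every possible order.

\begin{definition}[expansion]
Let $Y\subseteq X$ be finite, $x\in X^{\le\ell}$ and $R\ge0$. Let $Y_x$ consist of $Y$ and the vertices of $x$. The \emph{expansion} $U(x,R)$ is a concatenation of $|x|$ \emph{groups}. The $j$th group consists of $\ell$ \emph{rounds}, each of which lists $Y_x\cap B(x_j,R)$ in a fixed order.
\end{definition}

\begin{lemma}\label{lem:exp}
Let $V_0$ be a warping of width at most $w$ between $x$ and $c\in X^{\le\ell}$, and let $U=U(x,2w)$. There are a warping $V$ of width at most $3w$ between $U$ and $c$, and indices $e_1<\dots<e_{|c|}$, such that for every $a$:
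\begin{enumerate}
\item[i)] $(e_a,a)\in V$, and $e_a$ lies in a group $j$ with $(j,a)\in V_0$;
\item[ii)] $\rho(v,U_{e_a})\le2\rho(v,c_a)+\rho(v,Y)$ for all $v\in X$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Restricted $p$-Mean Approximation}\label{alg:res}
\begin{algorithmic}[1]
\Procedure{Expand}{$T,\ell$}
\State $Y\gets$ the set from Theorem~\ref{thm:kmed} for the multiset of all input vertices
\State $\mathcal C\gets\emptyset$
\For{each $\tau\in T$ and each simplification $x$ of $\tau$ with $|x|\le\ell$}
\State add $U(x,R)$ to $\mathcal C$ for each $R\in\{\rho(y,x_j)\mid y\in Y_x,\ j\in[|x|]\}$
\EndFor
\State \Return a cheapest element of $\mathcal C$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:res}
Algorithm~\ref{alg:res} runs in time polynomial in $n$, $m$ and $\ell$, and returns a sequence of complexity at most $2\ell^3$. For every $c\in X^{\le\ell}$, its cost is
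\[
O\Big(\cost(T,c)+\ell^3\sum_{i=1}^n b_i^p\Big).
\]
In particular, its cost is $O(\ell^3)\cdot\OPT_\ell$.
\end{theorem}

\begin{proof}
There are $O(nm^2\ell^2)$ candidates, each of complexity at most $\ell^2(|Y|+\ell)\le2\ell^3$. Let $\tau_*$ minimize $b_i$, and let $x$ be its $2b_*$-simplification. By Lemma~\ref{lem:simp} we have $|x|\le\ell$, and the induced warping has width at most $3b_*$. The sequence $U=U(x,6b_*)$ belongs to $\mathcal C$, because an expansion changes only at the radii that the algorithm tries.

Apply Lemma~\ref{lem:exp} and then Lemma~\ref{lem:comp}. Each secondary pair has distance at most $9b_*+b_i\le10b_i$. Hence
\begin{equation}\label{eq:res}
\dtw_p(U,\tau_i)^p\le\sum_t\big(2\rho(\tau_{i,t},c_{a_i(t)})+\rho(\tau_{i,t},Y)\big)^p+|U|\,(10b_i)^p .
\end{equation}
Taking the vertices of $c$ as $Y'$ in Theorem~\ref{thm:kmed} gives $\sum_{i,t}\rho(\tau_{i,t},Y)^p=O(\cost(T,c))$. Summing~\eqref{eq:res} over $i$ proves the first bound. The second follows from $b_i\le d_i$.
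\end{proof}

The factor $\ell^3$ multiplies only the single largest term of each warping. For long noisy sequences, whose cost is spread so that $\sum_ib_i^p\le\cost(T,c)/\ell^3$, the output is within a constant factor of $c$.

\subsection{Improved Approximation of the Restricted $1$-Mean}

Now let $p=1$. By Lemma~\ref{lem:arc}, partners in $W_i$ differ in time by at most $2d_i$. We use this to complete partial alignments.

A \emph{timed sequence} $\sigma$ carries nondecreasing real \emph{stamps} $s(e)$. The \emph{lag} of a pair $(e,t)$ between $\sigma$ and $\tau_i$ is $|s(e)-L_i(t)|$. The vertex $\sigma_e$ is \emph{$r$-faithful} if there is an index $a$ with $\rho(\sigma_e,c_a)\le r$ and $|s(e)-L_c(a)|\le r$.

\begin{lemma}\label{lem:complete}
Let $p=1$, and let $\sigma$ be a timed sequence whose $e$th vertex is $r_e$-faithful.
\begin{enumerate}
\item[i)] A pair $(e,t)$ between $\sigma$ and $\tau_i$ with lag $\theta$ has distance at most $\theta+2r_e+3d_i$.
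\item[ii)] Let $Z$ be a chain between $\sigma$ and $\tau_i$ that uses every index of $\tau_i$ and whose pairs have lag at most $\theta$. Then
\[
\dtw_1(\sigma,\tau_i)\le\sum_{(e,t)\in Z}\rho(\sigma_e,\tau_{i,t})+\sum_{e\text{ not used by }Z}(\theta+3r_e+5d_i).
\]
\end{enumerate}
\end{lemma}

\subsubsection{Algorithm}

We run Algorithm~\ref{alg:res} with resamplings in place of simplifications, and we replace each candidate $U=U(x,R)$ by a subsequence, as follows. Every vertex in group $j$ is stamped with the time that $x_j$ has in the resampled input sequence.

By dynamic programming, we cut each $\tau_i$ into $H_i\le\ell$ nonempty intervals $S_{i,h}$ and choose points $y_{i,h}\in Y_x$ so that $\sum_h\sum_{t\in S_{i,h}}\rho(\tau_{i,t},y_{i,h})$ is minimal. The price of serving the $h$th interval at position $e$ of $U$ is
\[
\gamma_i(h,e)=\max\Big\{|S_{i,h}|\,\rho(y_{i,h},U_e),\ \max_{t\in S_{i,h}}|s(e)-L_i(t)|\Big\}.
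\]
We want to select $\ell$ positions so that each sequence can serve its intervals in order at a low maximum price. In the following relaxation, $\theta$ ranges over the values of $\gamma_i$. The variable $z_e$ selects position $e$, the variable $\mu_{i,\theta}$ selects the maximum price for $\tau_i$, and $\pi_{i,\theta,h,e}$ assigns interval $h$ to position $e$. All variables are nonnegative, and $\pi_{i,\theta,h,e}=0$ if $\gamma_i(h,e)>\theta$.
\begin{align*}
\text{minimize}\quad&\sum_{i,\theta}\theta\,\mu_{i,\theta}\\
\text{subject to}\quad&\sum_ez_e\le\ell,\qquad\sum_\theta\mu_{i,\theta}=1,\qquad\sum_e\pi_{i,\theta,h,e}=\mu_{i,\theta},\qquad\sum_\theta\pi_{i,\theta,h,e}\le z_e,\\
&\sum_{e'\le e}\pi_{i,\theta,h,e'}\ge\sum_{e'\le e}\pi_{i,\theta,h+1,e'}\qquad(h<H_i).
\end{align*}
The program is feasible, since all intervals can be assigned to one position. We compute an optimal solution.

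A \emph{range} is a set $\{e\in I\mid U_e\in B(y,r)\}$, where $I$ is an interval of positions, $y\in Y_x$ and $r\ge0$. It is \emph{heavy} if its $z$-values sum to at least $1/(2\ell)$. We greedily compute a set $N$ of positions that meets all heavy ranges, and we replace $U$ by its subsequence on $N$.

\subsubsection{Analysis}

Let $g_i=2d_i+\sum_t\rho(\tau_{i,t},Y)$, so that $\sum_ig_i=O(\cost(T,c))$. The first lemma shows that the program has a cheap solution for one of the candidates.

\begin{lemma}\label{lem:lp}
Let $c\in X^{\le\ell}$, let $\tau_*$ minimize $d_i$, and let $x$ be its $2d_*$-resampling. Then $U=U(x,6d_*)$ is a candidate and all its vertices are $7d_*$-faithful. For this candidate, $\sum_h\sum_{t\in S_{i,h}}\rho(\tau_{i,t},y_{i,h})\le g_i$ for each $i$, and the program has value at most $5\sum_ig_i$.
\end{lemma}

To round the solution, we serve the $h$th interval within the $h$th of $H_i$ equal quantiles of its fractional assignment. These choices are automatically in order.

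\begin{lemma}\label{lem:round}
For every candidate, $|N|=O(\ell^2\log\ell)$. Moreover, for each $i$ there are positions $f_1\le\dots\le f_{H_i}$ in $N$ with $\gamma_i(h,f_h)\le\theta_i$ for all $h$, where $\theta_i=2\sum_\theta\theta\mu_{i,\theta}$.
\end{lemma}

\begin{theorem}\label{thm:resone}
For $p=1$, one can compute in deterministic time polynomial in $n$, $m$ and $\ell$ a sequence of complexity $O(\ell^2\log\ell)$ and cost $O(\ell^2\log\ell)\cdot\OPT_\ell$.
\end{theorem}

\begin{proof}
Fix $c\in X^{\le\ell}$, and let $\sigma$ be the subsequence computed for the candidate of Lemma~\ref{lem:lp}. The pairs $(f_h,t)$ with $t\in S_{i,h}$ form a chain. Their lags are at most $\theta_i$, and their distances sum to at most $g_i+\ell\theta_i$. By Lemma~\ref{lem:complete},
\[
\dtw_1(\sigma,\tau_i)\le g_i+\ell\theta_i+|N|(\theta_i+26d_i).
\]
Since $\sum_i\theta_i\le10\sum_ig_i=O(\cost(T,c))$, summing over $i$ proves the theorem.
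\end{proof}

\section{Sublinear Approximation of the Unrestricted Mean Problem}\label{sec:unres}

We can no longer afford to pay for every vertex of the mean. We therefore keep most of one input sequence and pay only for the vertices that we insert into it. Missing proofs are in Appendix~\ref{app:unres}.

\subsection{The Base Sequence and Popular Vertices}\label{sec:base}

We first fix the scale. Let $C_0=\min_i\cost(T,\tau_i)$. For any $c$, let $\tau_*$ minimize $d_i$. Lemma~\ref{lem:comp} gives a warping between $\tau_*$ and $\tau_i$ of width at most $2d_i$, so $C_0\le2^{p+1}m\cost(T,c)$. If $C_0=0$, an input sequence is optimal. Otherwise fix $c$ with $\cost(T,c)\le\min\{C_0,2\OPT\}$. One of the first $O(\log m)$ numbers $C_0,C_0/2,C_0/4,\dots$ lies between $\cost(T,c)$ and $2\cost(T,c)$.

Both algorithms of this section try each of these numbers and each input sequence as $\tau_*$, and return the cheapest result. They rescale the metric so that the number tried becomes $n$. In the analysis we may thus assume
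\begin{equation}\label{eq:scale}
\sum_id_i^p\le n,\qquad d_*\le1,\qquad\OPT\ge n/4 .
\end{equation}

Let $\kappa$ be a positive integer, to be chosen later, and let $\eta=\kappa^{-1/p}$. The \emph{base sequence} $x$ is the $\eta$-resampling of $\tau_*$. The stamp $s(j)$ of $x_j$ is its time in $\tau_*$. Consecutive stamps differ by more than $\eta$. Let $V$ be the induced warping between $x$ and $c$.

For each index $a$ of $c$, let $u_a$ be its partner in $W_*$ at the smallest distance, let $\delta_a$ be that distance, and let $j_a$ be the block of $u_a$. Then $j_a$ is nondecreasing in $a$, and
\[
\rho(x_{j_a},c_a)\le\eta+\delta_a,\qquad\sum_a\delta_a^p\le1 .
\]
For $D\ge1$, we call $a$ \emph{$D$-exposed} if $\delta_a>D\eta$. At most $\kappa/D^p$ indices are $D$-exposed. They are the vertices of $c$ that $x$ lacks. The next lemma says that, conversely, few vertices of $x$ are superfluous.

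\begin{lemma}\label{lem:base}
Let $D\ge\max\{1,d_i\}$. There is a set $J$ of at most $4\kappa+2(2m)^{1-1/p}/\eta$ indices of $x$ with the following property. If $j$ and $t$ have a common partner with respect to $V$ and $W_i$, then $\rho(x_j,\tau_{i,t})\le3D$. If moreover $j\notin J$, then $\rho(x_j,\tau_{i,t})\le3D\eta$.
\end{lemma}

An exposed vertex matters only if many input vertices are paired with it. These input vertices are close to each other in space, and roughly so in time. Let $\beta=12m^{1-1/p}/\eta$, and equip $X\times\mathbb R$ with the metric
\[
\bar\rho\big((v,L),(v',L')\big)=\max\{\rho(v,v')/\eta,\ |L-L'|/\beta\}.
\]
We view each input vertex as the point $(\tau_{i,t},L_i(t))$. It is \emph{popular} if at least $nm/\kappa$ input vertices, counted with multiplicity, lie within $\bar\rho$-distance $2$ of it. Let $\bar Y$ be a maximal set of popular vertices with pairwise $\bar\rho$-distances greater than $4$. Their balls of radius $2$ are disjoint, so $|\bar Y|\le\kappa$. For each $j$, let
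\[
Y_j=\{y\mid(y,L)\in\bar Y,\ |L-s(j)|\le6\beta,\ \rho(y,x_j)\le7\}.
\]

\begin{lemma}\label{lem:pop}
There are points $\hat c_a\in Y_{j_a}\cup\{x_{j_a}\}$, with $\hat c_a=x_{j_a}$ for all but at most $\kappa$ indices $a$, such that the numbers $\xi_{i,t}=\rho(\hat c_{a_i(t)},\tau_{i,t})$ satisfy
\[
\sum_{i,t}\xi_{i,t}^p=O(nm/\kappa+n\kappa).
\]
\end{lemma}

\subsection{Approximation of the Unrestricted $p$-Mean}

The algorithm inserts the popular vertices at every place where they might belong.

\begin{algorithm}[ht]
\caption{Unrestricted $p$-Mean Approximation, for one scale and one $\tau_*$}\label{alg:unres}
\begin{algorithmic}[1]
\Procedure{Insert}{$T,\tau_*$}
\State $\kappa\gets\lceil m^{1/(3p+2)}\rceil$; compute $x$ and the sets $Y_j$
\For{each $j\in[|x|]$}
\State $G_j\gets(x_j)$ if $Y_j=\emptyset$, and $G_j\gets(x_j)\oplus\big(Y_j\oplus(x_j)\big)^\kappa$ otherwise
\EndFor
\State \Return $\sigma=G_1\oplus\dots\oplus G_{|x|}$ \Comment{each $Y_j$ is listed in any order}
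\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unres}
For every fixed $p\ge1$, one can compute in deterministic polynomial time a sequence of complexity $O(m)$ and cost $O(m^{1-1/(3p+2)})\cdot\OPT$.
\end{theorem}

\begin{proof}
Each element of $\bar Y$ contributes to at most $12\beta/\eta+1$ sets $Y_j$. The number of inserted vertices is therefore
\[
E=|\sigma|-|x|\le2\kappa\sum_j|Y_j|=O\big(\kappa^{2+2/p}m^{1-1/p}\big)=O(m/\kappa).
\]

We choose nondecreasing positions $e_a$ in $G_{j_a}$ with $\sigma_{e_a}=\hat c_a$. For each $j$, go through the indices $a$ with $j_a=j$ in order, starting at the first copy of $x_j$. If $\hat c_a=x_j$, use the current copy. Otherwise use the next list $Y_j$ and advance to the copy of $x_j$ behind it. By Lemma~\ref{lem:pop}, $\kappa$ lists suffice.

For each $j$, take a warping between $G_j$ and the partners of $j$ in $V$ that contains the pairs $(e_a,a)$ with $j_a=j$. Together these form a warping between $\sigma$ and $c$, to which we apply Lemma~\ref{lem:comp}. The primary pairs have distances $\xi_{i,t}$. By Lemma~\ref{lem:pop}, they contribute $O(nm/\kappa)$ to the cost.

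For the secondary pairs of $\tau_i$, let $D_i=\max\{1,d_i\}$. By Lemma~\ref{lem:base}, each has distance at most $3D_i+7\le10D_i$. The pair of the first vertex of $G_j$ has distance at most $3D_i\eta$ if $j\notin J$. The secondary pairs thus contribute at most
\[
m(3D_i\eta)^p+(|J|+E)(10D_i)^p=O(D_i^p\,m/\kappa).
\]
By~\eqref{eq:scale}, $\sum_iD_i^p\le2n$. The total cost is $O(nm/\kappa)=O(m/\kappa)\cdot\OPT$.
\end{proof}

\subsection{Improved Approximation of the Unrestricted $1$-Mean}

Algorithm~\ref{alg:unres} pays for not knowing where an exposed vertex belongs. For $p=1$ we avoid this by inserting, together with the popular vertices, a copy of the surrounding part of $x$. An input sequence can use such a copy to switch from one alignment with $x$ to another.

Let $\kappa$ be the smallest power of two with $\kappa^3\ge m$, so $\eta=1/\kappa$. We keep the notation of Section~\ref{sec:base}. By Lemma~\ref{lem:arc}, the vertices of $x$ are $2$-faithful.

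\subsubsection{Algorithm}

For an interval $I\subseteq\mathbb R$, let $\tau_i[I]$ be the substring of $\tau_i$ formed by the vertices with time in $I$. Vertices of a substring keep their times.

\begin{definition}
Let $D\ge1$. A substring of an input sequence is \emph{regular} if it is empty, or if it has a warping with a substring of $x$ in which all lags are at most $5D$ and at most $7\kappa$ pairs have distance greater than $3D\eta$. It is \emph{concentrated} if all but at most $\kappa$ of its vertices lie within distance $2D\eta$ of one of them, its \emph{center}. A \emph{piece} is a nonempty substring that is regular or concentrated.
\end{definition}

Single vertices are pieces. Regularity, and the minimum number of pieces into which a substring can be cut, are computed by dynamic programming.

The algorithm treats the \emph{levels} $D=1,2,4,\dots,\kappa$ independently. At level $D$ it divides $[0,\infty)$ into half-open \emph{cells} of length $12D$. The \emph{window} of a cell is the substring of $x$ whose stamps lie within $11D$ of the midpoint of the cell. We thin the window by keeping its first vertex, and then each vertex whose stamp exceeds that of the last kept vertex by more than $D\eta$. A kept vertex \emph{represents} itself and the vertices up to the next kept one, all of which are within distance $D\eta$ of it.

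A \emph{round} of the cell consists of the thinned window, followed by a list of the union of the sets $Y_j$ over the window. It has at most $24\kappa$ vertices. We stamp them with the midpoint of the cell, which makes them $13D$-faithful. Algorithm~\ref{alg:one} decides how many rounds to insert in each cell.

\begin{algorithm}[ht]
\caption{Unrestricted $1$-Mean Approximation, for one scale and one $\tau_*$}\label{alg:one}
\begin{algorithmic}[1]
\Procedure{Sweep}{$A,D$} \Comment{$A\subseteq[n]$}
\State $\alpha\gets0$; $\Lambda\gets$ the empty list
\For{each cell $\omega$, from left to right, with $\tau_i[\omega]$ nonempty for some $i\in A$}
\State $I\gets[\alpha,\sup\omega)$
\If{$\tau_i[I]$ is not regular for some $i\in A$}
\State declare $\omega$ \emph{active}; append one such $i$ to $\Lambda$; $\alpha\gets\sup\omega$
\State choose $i'\in A$ for which $\tau_{i'}[\omega]$ needs the most pieces, say $n_\omega$
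\State append $n_\omega-1$ copies of $i'$ to $\Lambda$
\EndIf
\EndFor
\State \Return $\Lambda$
\EndProcedure
\Procedure{Repair}{$T,\tau_*$}
\For{each level $D$}
\State give each $i\in[n]$ weight $1$; let $A_D$ always be the set of indices of positive weight
\While{$\Lambda=\textsc{Sweep}(A_D,D)$ has at least $12\kappa/D$ entries}
\State lower the weights in proportion to their multiplicities in $\Lambda$ until one becomes $0$
\EndWhile
\State create $n_\omega$ consecutive rounds for each active cell $\omega$ of the last sweep
\EndFor
\State \Return the sequence $\sigma$ obtained by stably sorting $x$ and all rounds by their stamps
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

Call $i$ \emph{good} at level $D$ if $d_i\le D$, and \emph{bad} otherwise. At most $n/D$ indices are bad. A good sequence needs more than one piece only because of exposed vertices.

\begin{lemma}\label{lem:pieces}
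Let $D\ge\max\{1,d_i\}$, let $I$ be an interval, and let $h$ be the number of $D$-exposed indices $a$ with $L_c(a)$ within distance $2D$ of $I$. Then $\tau_i[I]$ can be cut into at most $2h+1$ pieces, and it is regular if $h=0$. If no index is $D$-exposed, then $\tau_i$ is regular by a warping with all of $x$.
\end{lemma}

Consequently, a long list $\Lambda$ consists mostly of bad indices, and few sequences are discarded.

\begin{lemma}\label{lem:discard}
At level $D$, the while loop ends after at most $n$ iterations, and at most $2n/D$ indices are missing from the final set $A_D$. The rounds of level $D$ have $O(\kappa^2/D)$ vertices in total.
\end{lemma}

We now bound the distance from the output to a single input sequence.

\begin{lemma}\label{lem:served}
Suppose that $D$ is a level at which $i$ is good and belongs to the final set $A_D$, or that $D=\max\{d_i,\kappa\}$. Then
\[
\dtw_1(\sigma,\tau_i)\le O(\kappa^2D+\kappa^2\log\kappa)+\sum_t\xi_{i,t}.
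\]
\end{lemma}

\begin{proof}
We construct a chain with lags at most $6D$ and apply Lemma~\ref{lem:complete}. An unused vertex in a round of level $D'$ then costs $O(D+D')$. All such vertices together cost
\[
\sum_{D'}O(\kappa^2/D')\,(D+D')=O(\kappa^2D+\kappa^2\log\kappa).
\]
It remains to pay for the chain and for the unused vertices of $x$.

If $D=\max\{d_i,\kappa\}$, then $D\eta\ge1$ and no index is $D$-exposed. We use the warping with all of $x$ from Lemma~\ref{lem:pieces}. Each pair has distance $O(D)$ by Lemma~\ref{lem:complete}~i), so the distances sum to at most $2m\cdot3D\eta+7\kappa\cdot O(D)=O(\kappa^2D)$.

Now let $D$ be a level, and let $K=\kappa/D\ge1$. The last sweep has $\sum_\omega n_\omega<12K$. Removing the vertices in active cells leaves at most $12K$ \emph{stretches} of $\tau_i$, one between any two consecutive active cells and one at each end. Each stretch is regular, since otherwise the sweep would have activated one of its cells. We pair it with the original vertices of $x$ by its warping. In an active cell $\omega$, we cut $\tau_i[\omega]$ into at most $n_\omega$ pieces and serve the $h$th piece in the $h$th round, as follows.
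\begin{itemize}
\item If the piece is regular, its partners in $x$ lie in the window. We pair each of its vertices with the representative of its first partner. All but $7\kappa$ of these pairs have distance at most $4D\eta$.
\item If the piece is concentrated, let $t_0$ minimize $\xi_{i,t}$ among its vertices within $2D\eta$ of the center, and let $a=a_i(t_0)$. By Lemma~\ref{lem:arc}, $|s(j_a)-L_i(t_0)|\le\eta+2+2D\le5D$, so $x_{j_a}$ lies in the window. The round therefore has a vertex within $D\eta$ of $\hat c_a$. We pair the whole piece with it. For all but $\kappa$ indices $t$, the distance is at most $5D\eta+\xi_{i,t}$.
\end{itemize}
These pairs form a chain. Indeed, the partners of a stretch before an active cell have stamps below the midpoint of that cell, and those of a stretch after it have stamps above the midpoint. The chain has at most $2m$ pairs, each with lag at most $6D$ and hence with distance $O(D)$. Its distances sum to at most
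\[
2m\cdot5D\eta+24K\cdot7\kappa\cdot O(D)+\sum_t\xi_{i,t}=O(\kappa^2D)+\sum_t\xi_{i,t}.
\]

Finally, let $x_j$ be unused. Since it is $2$-faithful, some $t$ has $|s(j)-L_i(t)|\le4D$. If $t$ lies in an active cell, then $s(j)$ is within $10D$ of its midpoint. Otherwise $t$ lies in a stretch, which is paired with a substring of $x$ that does not contain $x_j$. Then $s(j)$ is within $9D$ of the first or the last stamp of that substring. The unused stamps thus lie in $O(K)$ intervals of length $O(D)$, so there are $O(KD/\eta)=O(\kappa^2)$ of them. Each costs $O(D)$.
\end{proof}

\begin{theorem}\label{thm:unresone}
For $p=1$, one can compute in deterministic polynomial time a sequence of complexity $O(m)$ and cost $O(m^{2/3}\log m)\cdot\OPT$.
\end{theorem}

\begin{proof}
Each sweep examines at most $nm$ cells, so the running time is polynomial. The output has $m+O(\kappa^2)$ vertices at most. Let $D_i$ be the smallest level at which $i$ is good and belongs to the final set $A_D$. If there is none, let $D_i=\max\{d_i,\kappa\}$.

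By Lemma~\ref{lem:discard}, at most $3n/D$ indices are bad or discarded at level $D$. So for each level $D\ge2$, at most $6n/D$ indices succeed for the first time at $D$, and at most $3n/\kappa$ indices never succeed. With~\eqref{eq:scale} this gives $\sum_iD_i=O(n\log\kappa)$. By Lemma~\ref{lem:pop}, $\sum_{i,t}\xi_{i,t}=O(n\kappa^2)$. Lemma~\ref{lem:served} now bounds the cost by $O(n\kappa^2\log\kappa)$, and $\OPT\ge n/4$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

Our algorithms pay for each superfluous vertex, and for the restricted problem they exceed the prescribed complexity. We show that neither feature can be removed. Both results hold on the real line, for every fixed $p\ge1$ and $\eps>0$. The proofs are in Appendix~\ref{app:hard}.

In the first reduction, an input sequence with many tiny oscillations forces the mean to spend many vertices near one value. Every other input sequence must then visit this value at the right moment, or pay for all of these vertices.

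\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time polynomial in $n$, $m$ and $\ell$ always returns a sequence, of any complexity, with cost at most $\ell^{1-\eps}\OPT_\ell$. The same holds for cost at most $m^{1/2-\eps}\OPT$.
\end{theorem}

The second reduction relates the complexity of the output to common supersequences.

\begin{theorem}\label{thm:scs}
Suppose that a polynomial-time algorithm always returns a sequence of complexity at most $f(\ell)$ and cost at most $m^{1-\eps}\OPT_\ell$. Then, given strings whose shortest common supersequence has length $L$, one can compute a common supersequence of length at most $f(2L)/2$ in polynomial time.
\end{theorem}

Jiang and Li~\cite{JL95} proved that the shortest common supersequence over an unbounded alphabet has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$. Under the same assumption, Theorem~\ref{thm:scs} therefore excludes $f(\ell)=O(\ell)$.

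\section{Application to Clustering}\label{sec:clu}

The $(k,\ell,p,p)$-clustering problem of~\cite{BDGPR} asks for a set $C\subseteq X^{\le\ell}$ of $k$ sequences that minimizes $\sum_i\min_{c\in C}\dtw_p(c,\tau_i)^p$. The candidates of Algorithm~\ref{alg:res} serve all subsets of the input at once, so we need not know the clusters.

\begin{theorem}
In deterministic time $(nm\ell)^{O(k)}$, one can compute at most $k$ sequences of complexity $O(k\ell^3)$ whose clustering cost is $O(k\ell^3)$ times the optimal $(k,\ell,p,p)$-clustering cost.
\end{theorem}

\begin{proof}
We may assume $k\le n$. Run Algorithm~\ref{alg:res} with a set $Y$ of at most $k\ell$ points from Theorem~\ref{thm:kmed}, and return the best set of at most $k$ candidates. Let $C$ be any solution. Its sequences have at most $k\ell$ vertices in total, so $\sum_{i,t}\rho(\tau_{i,t},Y)^p$ is at most a constant times the cost of $C$. For each $c\in C$ with a nonempty cluster, choose $\tau_*$ within that cluster. As in the proof of Theorem~\ref{thm:res}, some candidate $U$ with $|U|\le(k+1)\ell^3$ satisfies~\eqref{eq:res} for all members of the cluster. Summing over the clusters proves the theorem.
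\end{proof}

\section{Conclusions}

The loss in the weak triangle inequality does not determine how well DTW means can be approximated. If the output may be longer than $\ell$, the best polynomial-time factor for the restricted problem is polynomial in $\ell$, with exponent between $1$ and $3$ unless $\mathrm P=\mathrm{NP}$. For the unrestricted problem, the exponent of $m$ lies between $1/2$ and $1-1/(3p+2)$. For $p=1$, the upper ends drop to $2$ and $2/3$. The exact exponents remain open. So do objectives in which the $p$-DTW distances are raised to a power other than $p$. We have also made no attempt to optimize the running times.

\appendix
\section{Appendix}

\subsection{Missing Proofs of Section~\ref{sec:res}}\label{app:res}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $[e_a^-,e_a^+]$ and $[t_a^-,t_a^+]$ be the intervals of partners of $a$ in $\sigma$ and in $\tau_i$. For $a=1,2,\dots$, walk in unit steps through
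\[
(e_a^-,t_a^-),\quad(e_a,t_a^-),\quad(e_a,t_a^+),\quad(e_a^+,t_a^+).
\]
Both $e_{a+1}^--e_a^+$ and $t_{a+1}^--t_a^+$ belong to $\{0,1\}$, so the visited pairs form a warping. It contains all primary pairs, and the indices of each pair have a common partner. Keep the primary pairs, and one pair for each index of $\sigma$ that they do not use. This is a chain that uses all indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
For consecutive pairs $(e,t)$ and $(e',t')$, the triangle inequality gives
\[
|\rho(\sigma_e,\sigma_{e'})-\rho(\tau_t,\tau_{t'})|\le\rho(\sigma_e,\tau_t)+\rho(\sigma_{e'},\tau_{t'}).
\]
Sum this along the warping. Each pair appears at most twice on the right. The second statement is the case $|\sigma|=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simp}]
Map the first vertex of each block to its smallest partner. This map is nondecreasing. Suppose that two consecutive such vertices have the same image $a$. Then they and all vertices between them are partners of $a$. Their distance is thus at most $2b$, and their times differ by at most $2S$ by Lemma~\ref{lem:arc}. This contradicts the start of a new block. Hence the map is injective.
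\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Each $j$ has at most $\ell$ partners in $V_0$. Assign the rounds of group $j$ to them in order, giving all surplus rounds to the last one. This defines a warping $V$ of width at most $2w+w$, in which each position of $U$ has exactly one partner.

Let $y$ be a point of $Y_x$ nearest to $c_a$, and let $(j,a)\in V_0$. Since $x_j\in Y_x$, we have $\rho(c_a,y)\le w$ and so $y\in B(x_j,2w)$. Let $e_a$ be the position of $y$ in a round of group $j$ assigned to $a$. These positions are increasing and satisfy i). For ii), note that $\rho(c_a,y)\le\rho(c_a,Y)\le\rho(c_a,v)+\rho(v,Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $a$ witness that $\sigma_e$ is $r_e$-faithful, and let $a'=a_i(t)$. Then $|L_c(a)-L_c(a')|\le r_e+\theta+2d_i$. Adding $\rho(\sigma_e,c_a)\le r_e$ and $\rho(c_{a'},\tau_{i,t})\le d_i$ proves i). Moreover, any partner of $a$ in $\tau_i$ has lag at most $r_e+2d_i$ with $e$.

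For ii), consider an unused index $e$ between consecutive pairs $(e_1,t)$ and $(e_2,t')$ of $Z$. Here $t'\in\{t,t+1\}$. Pair $e$ with whichever of $t$ and $t'$ gives the smaller lag, preferring $t$. Since stamps are nondecreasing, doing this for all $e$ preserves the chain property. If $s(e)\le L_i(t)$, the lag is at most $L_i(t)-s(e_1)\le\theta$. The case $s(e)\ge L_i(t')$ is symmetric. Otherwise we have chosen a vertex of $\tau_i$ that is closest in time to $s(e)$, and the lag is at most $r_e+2d_i$.

Indices before the first pair of $Z$, or after the last, are paired with the first or last vertex of $\tau_i$. Again the lag is at most $\theta$, or the chosen vertex is closest in time. We obtain a warping whose new pairs have lag at most $\theta+r_e+2d_i$, and i) bounds their distances.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
By Lemma~\ref{lem:simp}, $|x|\le\ell$, so $U$ is a candidate. Each $x_j$ is a vertex of $\tau_*$, so it is within distance $d_*$ and time $2d_*$ of a vertex of $c$. Hence the vertices of $U$ are $7d_*$-faithful.

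The induced warping has width at most $3d_*$. Let $e_a$ be the positions from Lemma~\ref{lem:exp}. By part i) of that lemma, $a$ has a partner in the block that corresponds to the group of $e_a$. So $|s(e_a)-L_c(a)|\le4d_*$. By part ii),
\[
\sum_t\rho\big(\tau_{i,t},U_{e_{a_i(t)}}\big)\le g_i .
\]
Cutting $\tau_i$ according to the value of $a_i(t)$ is feasible for the dynamic program, so its optimum is at most $g_i$. By Lemma~\ref{lem:arc}, each $S_{i,h}$ has arc length at most $2g_i$.

Let $t_h\in S_{i,h}$ minimize $\rho(y_{i,h},U_{e_{a_i(t)}})$, and assign interval $h$ to the position $e=e_{a_i(t_h)}$. These positions are nondecreasing in $h$. Summing the triangle inequality over $t\in S_{i,h}$ gives $|S_{i,h}|\rho(y_{i,h},U_e)\le2g_i$. For $t\in S_{i,h}$ we have $|s(e)-L_i(t)|\le4d_*+2d_i+2g_i\le5g_i$. Thus $\gamma_i(h,e)\le5g_i$. Selecting the positions $e_a$, these assignments, and the largest price of each sequence gives an integral solution of value at most $5\sum_ig_i$.
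\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
There are at most $|U|^2|Y_x|^2\le16\ell^8$ ranges. Since $\sum_ez_e\le\ell$, every family of heavy ranges has a position that lies in at least a $1/(2\ell^2)$ fraction of its members. The greedy algorithm therefore stops after $O(\ell^2\log\ell)$ steps.

Fix $i$ and write $H=H_i$. By Markov's inequality, $M=\sum_{\theta\le\theta_i}\mu_{i,\theta}\ge1/2$. Define probability distributions $\nu_h(e)=M^{-1}\sum_{\theta\le\theta_i}\pi_{i,\theta,h,e}$, with distribution functions $F_h$. The constraints give $\nu_h(e)\le2z_e$ and $F_h\ge F_{h+1}$. The interval
\[
I_h=\{e\mid F_h(e)>(h-1)/H\text{ and }F_h(e-1)<h/H\}
\]
has $\nu_h(I_h)\ge1/H$. The set $\{e\in I_h\mid\gamma_i(h,e)\le\theta_i\}$ has the same probability. It is a range, because the condition on the stamps defines an interval of positions. It is therefore a heavy range and contains some $f_h\in N$. Finally,
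\[
F_h(f_h-1)<h/H<F_{h+1}(f_{h+1})\le F_h(f_{h+1}),
\]
which implies $f_h\le f_{h+1}$.
\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:unres}}\label{app:unres}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
The first bound is $\eta+d_*+d_i\le3D$. Mark each index $a$ that occurs in a pair of $W_*$ or $W_i$ with distance greater than $D\eta$. At most $2\kappa$ indices are marked. Let $J$ be the set of their partners in $V$. If $j\notin J$, the common partner is unmarked, and the distance is at most $\eta+2D\eta\le3D\eta$.

Let $\lambda_a$ be the arc length of the substring of $\tau_*$ formed by the partners of $a$. This substring meets at most $2+\lambda_a/\eta$ blocks. Only indices with at least two partners have $\lambda_a>0$, and they occur in at most $2m$ pairs of $W_*$ altogether. Lemma~\ref{lem:arc} and H\"older's inequality give $\sum_a\lambda_a\le2(2m)^{1-1/p}d_*$. The bound on $|J|$ follows.
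\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
We first show that
\begin{equation}\label{eq:band}
|L_i(t)-L_*(u_{a_i(t)})|\le\beta\qquad\text{whenever }d_i^p\le\kappa .
\end{equation}
Delete from $c$ each vertex that is not the smallest partner of a vertex of $\tau_i$ or $\tau_*$. At most $2m$ vertices remain, among them $c_{a_i(t)}$. The remaining pairs of $W_i$ and of $W_*$ are warpings with the shortened sequence, each with at most $3m$ pairs. Apply H\"older's inequality and Lemma~\ref{lem:arc} to both. The left side of~\eqref{eq:band} is then at most $2(3m)^{1-1/p}(d_i+d_*)\le\beta$.

Call an input vertex $(i,t)$ \emph{typical} if $d_i^p\le\kappa$ and $\rho(c_{a_i(t)},\tau_{i,t})\le\eta$. By~\eqref{eq:scale}, at most $nm/\kappa+n\kappa$ vertices are not typical. Call $a$ \emph{important} if it is $1$-exposed and at least $nm/\kappa$ typical vertices have $a_i(t)=a$. At most $\kappa$ indices are important.

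Let $a$ be important. By~\eqref{eq:band}, its typical vertices lie within $\bar\rho$-distance $1$ of $(c_a,L_*(u_a))$, so they are popular. By maximality, some $(y,L)\in\bar Y$ lies within $\bar\rho$-distance $5$ of $(c_a,L_*(u_a))$. Then $|L-s(j_a)|\le5\beta+\eta\le6\beta$ and $\rho(y,x_{j_a})\le6\eta+\delta_a\le7$. Hence $y\in Y_{j_a}$, and we set $\hat c_a=y$. For all other $a$ we set $\hat c_a=x_{j_a}$.

If $a$ is important or not $1$-exposed, then $\rho(\hat c_a,c_a)\le5\eta$. Otherwise $\rho(\hat c_a,c_a)\le2\delta_a\le2$, and fewer than $nm/\kappa$ typical vertices have $a_i(t)=a$. Therefore
\[
\sum_{i,t}\rho(\hat c_{a_i(t)},c_{a_i(t)})^p\le nm(5\eta)^p+\frac{nm}\kappa\sum_a(2\delta_a)^p+2^p\Big(\frac{nm}\kappa+n\kappa\Big)=O\Big(\frac{nm}\kappa+n\kappa\Big).
\]
Together with $\sum_{i,t}\rho(c_{a_i(t)},\tau_{i,t})^p\le n$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
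Apply Lemma~\ref{lem:comp} to $V$ with $e_a=j_a$, and let $Z$ be the resulting warping between $x$ and $\tau_i$. By Lemma~\ref{lem:arc}, its lags are at most $\eta+2+2D\le5D$. Call $t$ \emph{stray} if $\rho(c_{a_i(t)},\tau_{i,t})>D\eta$. At most $\kappa$ indices are stray.

If $t$ is not stray and $a_i(t)$ is not $D$-exposed, then the primary pair of $t$ has distance at most $\eta+2D\eta\le3D\eta$. By Lemma~\ref{lem:base}, at most $6\kappa$ secondary pairs have a greater distance. So every substring on which $a_i(t)$ is never $D$-exposed is regular, by the restriction of $Z$. This also proves the last statement.

Every substring on which $a_i(t)$ is constant is concentrated. Indeed, any vertex that is not stray serves as a center, and if there is none, the substring has at most $\kappa$ vertices. On $\tau_i[I]$, the nondecreasing function $a_i(t)$ takes at most $h$ values that are $D$-exposed, by Lemma~\ref{lem:arc}. They give at most $h$ concentrated pieces, and the rest forms at most $h+1$ regular ones.
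\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discard}]
Let $K=\kappa/D$, which bounds the number of $D$-exposed indices. We claim that every sweep appends at most $6K$ good entries to $\Lambda$.

The intervals $I$ that cause activations are disjoint and have length at least $12D$. So any time $L_c(a)$ is within $2D$ of at most two of them. If a good index causes an activation, Lemma~\ref{lem:pieces} provides a $D$-exposed index whose time is within $2D$ of $I$. This accounts for at most $2K$ good entries. Next, let $h_\omega$ count the $D$-exposed indices with time within $2D$ of the cell $\omega$. Then $\sum_\omega h_\omega\le2K$. If the index $i'$ chosen for $\omega$ is good, then $n_\omega-1\le2h_\omega$. This accounts for at most $4K$ further good entries, and the claim follows.

In each iteration of the while loop, at least half of the entries of $\Lambda$ are therefore bad. The total weight removed is thus at most twice the weight removed from bad indices, hence at most $2n/D$. Each discarded index has lost weight $1$, and each iteration discards at least one index. The last sweep has $\sum_\omega n_\omega=|\Lambda|<12K$, so its rounds have at most $12K\cdot24\kappa$ vertices.
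\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Betweenness}, which is NP-complete~\cite{O79}. Given triples $(u,v,w)$ of distinct elements of $[N]$, it asks for a permutation of $[N]$ that places $v$ between $u$ and $w$ for every triple. Let $M=N^C$ for a large integer constant $C$, let $\zeta=1/\lceil M^{1/p}\rceil$, and let $\ell=2MN$. Note that $2^{-p}\le M\zeta^p\le1$.

Let $\Pi=(1,\dots,N)^N$. For each $v\in[N]$ we create the \emph{forcing sequence}
\[
\Pi\oplus\big((v)^M\oplus(v+\zeta)^M\big)^M\oplus\Pi .
\]
For each triple $(u,v,w)$, let $\Pi'$ be $\Pi$ without the values $u,v,w$. We create the \emph{test sequence}
\[
\Pi'\oplus(u)\oplus\Pi'\oplus(v)\oplus\Pi'\oplus(w)\oplus\Pi'\oplus(v)\oplus\Pi'\oplus(u)\oplus\Pi',
\]
and a second one with $u$ and $w$ exchanged. The orders of $u,v,w$ that are subsequences of $(u,v,w,v,u)$ are exactly those in which $u$ is not in the middle. Hence a permutation satisfies the triple if and only if it is a subsequence of both test sequences. We have $n\le3N^3$ and $m=O(M^2)$.

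Suppose that a valid permutation exists. Let $c\in\mathbb R^\ell$ concatenate the blocks $(v,v+\zeta)^M$ in that order. In a test sequence, pair each block with one occurrence of its value $v$, at cost $M\zeta^p\le1$. In the forcing sequence of $v$, pair the block of $v$ with the middle part at no cost, and pair the other blocks with occurrences in the two copies of $\Pi$. At most $7N^2$ input vertices remain, and each can be added to the chain at cost at most $N^p$. So $\OPT\le\OPT_\ell\le8nN^{p+2}$.

Now suppose that no valid permutation exists, and let $c$ be any sequence. We show that $\cost(T,c)=\Omega(M/n)$. The middle part of the forcing sequence of $v$ consists of $M$ couples of runs. Call a run \emph{hit} if one of its vertices has a partner within distance $\zeta/3$. If at least $M/2$ couples contain a run that is not hit, the cost is at least $(M/2)M(\zeta/3)^p=\Omega(M)$. Otherwise both runs are hit in at least $M/2$ couples. No vertex of $c$ hits both runs of a couple, so the vertices that hit the first runs of these couples are distinct. We may thus assume that, for each $v$, there is a set $E_v$ of at least $M/2$ indices $a$ with $|c_a-v|\le1/3$. These sets are disjoint.

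Choose an index from each $E_v$ uniformly at random. Their order is a permutation, which is not a subsequence of all test sequences. So some test sequence, for values $u,v,w$, fails to contain it with probability at least $1/n$. Fix an optimal warping of $c$ with this sequence. If each of the three indices chosen for $u,v,w$ has a partner of its own value, their order is a subsequence of the test sequence, and so is the whole permutation. Hence, for one of the three values, at least a $1/(3n)$ fraction of its set has no partner of that value. Each such index costs at least $(2/3)^p$, so $\cost(T,c)=\Omega(M/n)$.

The two cases differ by a factor $\Omega(M/N^{p+8})$. For large $C$ and $N$, this exceeds both $\ell^{1-\eps}$ and $m^{1/2-\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scs}]
Let $n$ nonempty strings over $[N]$ have total length $S\ge N$. Replace each letter $b$ by $(2b)^M\oplus(2b+1)^M$. This gives real sequences of complexity at most $m=2MS$. Choose $M$, polynomial in $S$, such that $m^{1-\eps}\cdot2nS(2N)^p<M/2^p$. We run the algorithm for $\ell=2,4,\dots,2S$.

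Consider $\ell=2L$. In a shortest common supersequence, replace each letter $b$ by $(2b,2b+1)$. Every run of every input sequence can be paired with an equal vertex of the result, and each unused vertex costs at most $(2N)^p$. Hence $\OPT_\ell\le2nS(2N)^p$, and the output has cost less than $M/2^p$.

Consequently, every run has a partner at distance less than $1/2$. Round the output to the nearest integers. Consecutive runs have different values, so these partners are distinct, and the values of the runs of each input sequence form a subsequence of the rounded output. Its even entries thus spell a common supersequence, and so do its odd entries. One of the two has length at most $f(2L)/2$. We return the shortest common supersequence found over all $\ell$.
\end{proof}

\end{document}
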